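\documentclass[reqno,11pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\def\E{\mathrm E}
\def\P{\mathrm P}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\X{\mathbb{X}}
\def\F{{\cal F}}
\def\G{{\cal G}}
\def\cL{{\cal L}}
\def\lip{{\rm Lip}}
\def\cov{{\rm Cov}}
\def\sgn{{\rm sgn}}
\def\eps{\varepsilon}
\def\phi{\varphi}
\def\1{{\bf 1}}
\newcommand{\noi}{\noindent}

\begin{document}

\title{A sharp invariance principle for squared returns in long memory ARCH models with Lipschitz volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.} We study the equation $r_t=\zeta_tQ(a+\sum_{j\ge1}b_jr_{t-j})$, where $\zeta_t$ are standardized i.i.d.\ r.v.'s, $b_j\sim\beta j^{d-1}$ with $\beta>0$, $0<d<1/2$, and $Q$ is any Lipschitz function with $Q(a)\ne0$ and $\lip_Q^2\sum b_j^2<1$. Let $H=d+1/2$. For $1\le\delta\le2$ we prove that the centered partial sums of $|r_t|^\delta$, divided by $n^H$, converge in $D[0,1]$ to a multiple of fractional Brownian motion if and only if $x^{\delta/H}\P(|r_0|>x)\to0$. The multiple is proportional to the derivative of $\E|r_0|^\delta$ in $a$. We show that this derivative exists, and give conditions under which it is nonzero. For every $\delta\ge1$ with $\E|r_0|^{2\delta}<\infty$ we obtain the invariance principle and the limit of $t^{1-2d}\cov(|r_0|^\delta,|r_t|^\delta)$. This extends theorems of Doukhan, Grublyt\.e and Surgailis and of Grublyt\.e and \v Skarnulis, which require quadratic $Q^2$, $\delta=2$ and a finite fourth moment.
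\end{quote}

\section{Introduction}

In an ARCH-type model the return $r_t=\zeta_t\sigma_t$ is the product of a standardized i.i.d.\ innovation $\zeta_t$ and a volatility $\sigma_t$ determined by earlier returns. Doukhan, Grublyt\.e and Surgailis \cite{DGS} introduced the class
\begin{equation}\label{model}
r_t=\zeta_tQ(a+X_t),\qquad X_t=\sum_{s<t}b_{t-s}r_s,
\end{equation}
where $Q$ has Lipschitz constant $\lip_Q$. A stationary solution with finite variance exists when $\lip_QB<1$, where $B^2:=\sum_{j\ge1}b_j^2$. To model long memory one takes
\begin{equation}\label{bj}
b_j\sim\beta j^{d-1},\qquad \beta>0,\quad 0<d<1/2,\qquad H:=d+1/2 .
\end{equation}

The choice $Q(x)=x$ gives the LARCH model of Robinson \cite{Rob}, whose solution is an explicit Volterra series. Its integer powers were studied by Giraitis, Robinson and Surgailis \cite{GRS}, and its smooth transformations by Berkes and Horv\'ath \cite{BH}. For $Q(x)=\sqrt{c^2+x^2}$ and $\E r_0^4<\infty$, the main theorem of (\cite{DGS}, Thm.~10) gives the asymptotics of $\cov(r_0^2,r_t^2)$ and a fractional Brownian limit for the partial sums of $r_t^2$. Grublyt\.e and \v Skarnulis (\cite{GS}, Thm.~6) added a lagged term $\gamma\sigma_{t-1}^2$, keeping the quadratic form and the fourth moment. Both proofs rest on an AR($\infty$) identity for $r_t^2$ which is special to quadratic $Q^2$. Long memory of the volatility for general $Q$ is anticipated in (\cite{DGS}, Sec.~4) but left unproved.

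We remove the restriction on the form of $Q$ and find the exact condition that replaces the fourth moment. Assume only \eqref{bj}, $\lip_QB<1$ and $Q(a)\ne0$. (If $Q(a)=0$, the solution is zero.) Then $n^{-H}\sum_{t\le n\tau}(r_t^2-\E r_0^2)$ converges in $D[0,1]$ to a multiple of fractional Brownian motion {\it if and only if}
\begin{equation}\label{tail2}
x^{4/(1+2d)}\,\P(|r_0|>x)\to0,\qquad x\to\infty .
\end{equation}
The exponent in \eqref{tail2} lies strictly between 2 and 4. For $|r_t|^\delta$ with $1\le\delta\le1+2d$, the invariance principle needs no additional condition. The scale of the limit is proportional to $\frac{\rm d}{{\rm d}a}\E|r_0|^\delta$.

For functions $f$ of linear processes, the similar role of the derivative of $x\mapsto\E f(x+X_0)$ is known from Ho and Hsing \cite{HH}. The competition between heavy tails and long memory is known for stochastic volatility models, see Kulik and Soulier \cite{KS}. In \eqref{model}, however, each shock is fed back through $Q$, which need not be differentiable, and $\zeta_0$ may be discrete. We therefore do not differentiate the equation. We show that a small change of $a$ can be imitated by a small change of the law of remote innovations, on which expectations depend smoothly.

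The paper is arranged as follows. Section 2 defines the stationary solution in a setting that covers both \eqref{model} and the model of \cite{GS}. Section 3 linearizes conditional expectations given the remote past. Section 4 contains the main result (Theorem \ref{main}), its extension to other functionals, and examples. The proofs are gathered in Section 5.

\smallskip

{\it Notation.} The letter $C$ stands for a constant that may change from line to line. We write $\|\xi\|_q:=\E^{1/q}|\xi|^q$, $\F_t:=\sigma(\zeta_s,s\le t)$ and $\eps_t:=t^{d-1/2}$. The symbol $\to_{D[0,1]}$ means weak convergence in the Skorohod $J_1$ topology, $B_H$ is fractional Brownian motion with $\E B_H^2(\tau)=\tau^{2H}$, and ${\rm B}(\cdot,\cdot)$ is the beta function. We set $\sgn(0):=1$.

\section{Stationary solution}

To include lagged volatilities we allow vector coefficients. Let $\X$ be a separable real Hilbert space with norm $|\cdot|$ and a fixed unit vector $e$. For $a\in\R$, $b_j\in\X$ and $Q:\X\to\R$ consider
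\begin{equation}\label{eq}
r_t=\zeta_t\sigma_t,\qquad\sigma_t=Q(Y_t),\qquad Y_t=ae+\sum_{s<t}b_{t-s}r_s,\qquad t\in\Z .
\end{equation}
Put $B^2:=\sum_{j\ge1}|b_j|^2$, $\bar b_j:=\langle b_j,e\rangle$ and $X_t:=\sum_{s<t}\bar b_{t-s}r_s$. The following is assumed throughout.

\medskip

\noi{\bf Assumption (A).} The $\zeta_t$ are i.i.d.\ with $\E\zeta_0=0$, $\E\zeta_0^2=1$. The function $Q$ is Lipschitz, $\lip_QB<1$ and $Q(ae)\ne0$. For some $\beta>0$ and $0<d<1/2$,
\begin{equation}\label{A}
\lim_{j\to\infty}j^{1-d}b_j=\beta e,\qquad\sup_n\Big|\sum_{j=1}^n(b_j-\bar b_je)\Big|<\infty .
\end{equation}

For $\X=\R$ and $e=1$, equation \eqref{eq} is \eqref{model} and condition \eqref{A} is \eqref{bj}.

Burkholder's square function inequality \cite{Bur}, followed by Minkowski's inequality, gives the next bound.

\begin{prop}\label{burk}
Let $\{\xi_j\}$ be $\X$-valued martingale differences and $q\ge2$. Then
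$\|\sum_j\xi_j\|_q\le(q-1)(\sum_j\|\xi_j\|_q^2)^{1/2}$.
\end{prop}

The following is a version of (\cite{DGS}, Thm.~4).

\begin{prop}\label{exist}
For every $x\in\R$, equation \eqref{eq} with $x$ in place of $a$ has a unique predictable solution $\{Y_t^x\}$ that is bounded in $L^2$. It is a causal Bernoulli shift, hence stationary and ergodic, and $\|Y_0^x-Y_0^{x'}\|_2\le C|x-x'|$. If $q\ge2$ and
\begin{equation}\label{mom}
(q-1)\|\zeta_0\|_q\,\lip_QB<1,
\end{equation}
then $\E|r_0|^q<\infty$.
\end{prop}

From now on $Y_t=Y_t^a$. Note that $\E|\sigma_0|>0$, since $\sigma_0=0$ a.s.\ would give $Y_0=ae$ and $Q(ae)=0$.

\begin{ex}[Lagged volatility]\label{lag}{\rm
The model of \cite{GS} is
$$
\sigma_t^2=Q_0^2\Big(a+\sum_{j\ge1}b_j^0r_{t-j}\Big)+\gamma\sigma_{t-1}^2,\qquad0<\gamma<1,
$$
with $Q_0$ Lipschitz on $\R$. Let the real coefficients $b_j^0$ satisfy \eqref{bj}, and set $b_j^0:=0$ for $j\le0$. Take for $\X$ the sequences $y=(y_l)_{l\ge0}$ with $|y|^2:=(1-\gamma)\sum_l\gamma^ly_l^2<\infty$, and put
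$$
e=(1,1,\dots),\qquad b_j=(b^0_{j-l})_{l\ge0},\qquad Q(y)=\Big(\sum_l\gamma^lQ_0^2(y_l)\Big)^{1/2}.
$$
Then $B^2=\sum(b_j^0)^2$ and $\lip_Q\le\lip_{Q_0}/\sqrt{1-\gamma}$. Condition \eqref{A} follows from the bounds $j^{1-d}|b^0_{j-l}|\le C(1+l)$ and $|\sum_{j\le n}(b^0_{j-l}-b_j^0)|\le Cl$. So (A) holds if $Q_0(a)\ne0$ and $\lip_{Q_0}^2B^2<1-\gamma$. The last inequality is the $L^2$ existence condition of \cite{GS}.}
\end{ex}

\section{Linear response}

For $\delta\ge1$ let $\cL_\delta$ be the class of functions $f:\X\to\R$ such that, for some $C$,
$$
|f(y)-f(y')|\le C(1+|y|+|y'|)^{\delta-1}|y-y'|,\qquad y,y'\in\X .
$$
These classes increase with $\delta$, and $|Q|^\delta\in\cL_\delta$. For $f\in\cL_2$ put $m_f(x):=\E f(Y_0^x)$. Let $\pi_R$ be the projection onto the ball $\{|y|\le R\}$. For $f\in\cL_\delta$ the function $f_R:=f\circ\pi_R$ is Lipschitz.

\begin{theo}\label{resp}
Let (A) hold and $f\in\cL_\delta$, $\delta\ge1$.

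\smallskip

\noi(i) If $\delta\le2$ or $\E|r_0|^{2\delta}<\infty$, then the derivatives $m'_{f_R}(a)$ and their limit $\kappa_f:=\lim_{R\to\infty}m'_{f_R}(a)$ exist. If $\delta\le2$, then $m_f$ is differentiable at $a$ and $\kappa_f=m_f'(a)$.

\smallskip

\noi(ii) If $\E|r_0|^{2\delta}<\infty$, then, as $t\to\infty$,
\begin{equation}\label{lin}
\big\|\E[f(Y_t)|\F_0]-\E f(Y_0)-\kappa_f\E[X_t|\F_0]\big\|_2=o(\eps_t).
\end{equation}
\end{theo}

Note that $\|\E[X_t|\F_0]\|_2$ is of exact order $\eps_t$. For $f=\E|\zeta_0|^\delta\,|Q|^\delta$ we write $\kappa_\delta$ instead of $\kappa_f$. Thus
$$
\kappa_\delta=\frac{\rm d}{{\rm d}a}\,\E|r_0|^\delta,\qquad1\le\delta\le2 .
$$
This constant may vanish. The next proposition shows that in the usual models it does so for at most one value of $a$.

\begin{prop}\label{nonzero}
Let (A) hold and $1\le\delta\le2$.

\smallskip

\noi(i) If $Q(\lambda y)=\lambda Q(y)$ for all $\lambda>0$ and $y\in\X$, then $\kappa_\delta=\delta\,\E|r_0|^\delta/a\ne0$.

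\smallskip

\noi(ii) If $Q$ is positive and convex and $Q^\delta$ is strictly convex, then $\kappa_\delta$ is strictly increasing in $a$. If also $Q$ is even and $\zeta_0$ is symmetric, then $a\kappa_\delta>0$ for all $a\ne0$.
\end{prop}

Part (i) covers $Q(x)=x$ and $Q(x)=|x|$. Part (ii) covers $Q(x)=\sqrt{c^2+x^2}$, $c>0$.

\section{Strong dependence}

Put
$$
\lambda_1^2:=\beta^2\,{\rm B}(d,1-2d)\,\E r_0^2,\qquad\lambda_2^2:=\lambda_1^2/(d(1+2d)).
$$
The process $\{X_t\}$ is a moving average, with coefficients $\bar b_j\sim\beta j^{d-1}$, of stationary ergodic martingale differences with finite variance. For such processes Dedecker, Merlev\`ede and Peligrad (\cite{DMP}, Thm.~3.1) give
\begin{equation}\label{Xlim}
n^{-H}\sum_{t=1}^{[n\tau]}X_t\ \to_{D[0,1]}\ \lambda_2B_H(\tau);
\end{equation}
see also (\cite{DGS}, Thm.~9). Our main result is the following.

\begin{theo}\label{main}
Let (A) hold.

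\smallskip

\noi(i) Let $\delta\ge1$ and $\E|r_0|^{2\delta}<\infty$. Then
\begin{equation}\label{cov}
\lim_{t\to\infty}t^{1-2d}\,\cov(|r_0|^\delta,|r_t|^\delta)=\kappa_\delta^2\lambda_1^2
\end{equation}
and
\begin{equation}\label{fclt}
n^{-H}\sum_{t=1}^{[n\tau]}\big(|r_t|^\delta-\E|r_0|^\delta\big)\ \to_{D[0,1]}\ \kappa_\delta\lambda_2B_H(\tau).
\end{equation}

\noi(ii) Let $1\le\delta\le2$, with no further moment assumption. Then \eqref{fclt} holds if and only if
\begin{equation}\label{tail}
\lim_{x\to\infty}x^{\delta/H}\,\P(|r_0|>x)=0 .
\end{equation}
If \eqref{tail} fails, the l.h.s.\ of \eqref{fclt} does not converge in $D[0,1]$ to any continuous process. Condition \eqref{tail} always holds when $\delta\le1+2d$.
\end{theo}

The direct statements come from a reduction principle for general functionals. Let $F_t:=F(\zeta_t,Y_t)$, where $F$ is measurable and $\E|F(\zeta_0,y)|<\infty$ for all $y$. Put $f(y):=\E F(\zeta_0,y)$.

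\begin{theo}\label{red}
Let (A) hold and $f\in\cL_\delta$, $\delta\ge1$. Assume one of the following:

\smallskip

\noi(a) $\E F_0^2<\infty$ and $\E|r_0|^{2\delta}<\infty$;

\noi(b) $\delta\le2$, condition \eqref{tail} holds, and $x^{1/H}\P(|F_0|>x)\to0$ as $x\to\infty$.

\smallskip

\noi Then
\begin{equation}\label{redeq}
\E\max_{k\le n}\Big|\sum_{t=1}^k(F_t-\E F_0-\kappa_fX_t)\Big|=o(n^H).
\end{equation}
In case (a), moreover, $t^{1-2d}\cov(F_0,F_t)\to\kappa_f^2\lambda_1^2$.
\end{theo}

For instance, let $\inf Q>0$. Then case (a) with $\delta=1$ applies to $|r_t|^p$ for $0<p<1$, to $\log r_t^2$ if $\E\log^2|\zeta_0|<\infty$, and to $\1(r_t\le x)$ if $\zeta_0$ has a bounded density.

The converse in Theorem \ref{main} rests on the next proposition. For i.i.d.\ variables it is elementary. Here one has to exclude the possibility that large returns occur only in rare and very long clusters.

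\begin{prop}\label{maxima}
Let (A) hold and $2<\alpha\le2/H$. If $n^{-1/\alpha}\max_{1\le t\le n}|r_t|\to0$ in probability, then $x^\alpha\P(|r_0|>x)\to0$ as $x\to\infty$.
\end{prop}

\begin{ex}[The quadratic model]{\rm
Let $\X=\R$ and $Q(x)=\sqrt{c^2+x^2}$. Then $\E r_0^2=(c^2+a^2)/(1-B^2)$, so $\kappa_2=2a/(1-B^2)$. With the lagged term of Example \ref{lag} we get $\kappa_2=2a/(1-\gamma-B^2)$. Hence Theorem \ref{main}(i) contains (\cite{DGS}, Thm.~10) and (\cite{GS}, Thm.~6).

Both alternatives of Theorem \ref{main}(ii) occur for Gaussian $\zeta_0$. Take $c>0$ and no lagged term. By symmetry, $Y_1$ and $Y_1-2b_1r_0$ have the same law, so $\|Y_1\|_q\ge|b_1|\,\|r_0\|_q$. If $q\ge2$ and $\|r_0\|_q<\infty$, we also have $\|r_0\|_q>\|\zeta_0\|_q\|Y_1\|_q$. Therefore
\begin{equation}\label{inf}
|b_1|\,\|\zeta_0\|_q\ge1\quad\Longrightarrow\quad\E|r_0|^q=\infty .
\end{equation}

First let $d=0.45$, $b_1^2=0.6$ and $B=0.8$. Since $3b_1^4>1$, we have $\E r_0^4=\infty$. Yet \eqref{mom} holds for $q=2/H$, because $\|\zeta_0\|_q\le\sqrt{q-1}$ and $0.8(q-1)^{3/2}<0.94$. So \eqref{fclt} holds for the squares.

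Next let $d$ be arbitrary and $1/\|\zeta_0\|_{2/H}<|b_1|<B<1$. By \eqref{inf}, some moment of order $q<2/H$ is infinite. So \eqref{fclt} fails for $r_t^2$, although it holds for $|r_t|$.}
\end{ex}

\begin{rem}{\rm
For $\delta>1+2d$, an explicit sufficient condition for \eqref{tail} is \eqref{mom} with $q=\delta/H$. For bounded $Q$, \eqref{tail} is equivalent to the same condition on $\zeta_0$. If $\kappa_\delta=0$, the limits in \eqref{cov} and \eqref{fclt} are zero, and we do not determine the true orders. We also do not identify the limit when \eqref{tail} fails, and we make no necessity claim for $\delta>2$.}
\end{rem}

\section{Proofs}

\noi{\it Proof of Proposition \ref{exist}.} Consider predictable processes with the norm $\sup_t\|y_t\|_q$. By Proposition \ref{burk}, the map $\{y_t\}\mapsto\{xe+\sum_{s<t}b_{t-s}\zeta_sQ(y_s)\}$ is Lipschitz with constant at most the l.h.s.\ of \eqref{mom}. For $q=2$ this is $\lip_QB<1$. The map preserves the closed subspace of causal Bernoulli shifts, and a fixed point for $q>2$ is also one for $q=2$. All statements now follow from the contraction principle. \hfill$\Box$

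\medskip

Fix $\varrho>\lip_Q$ with $\varrho B<1$, and define $\phi_j\ge0$ by
$$
\sum_{j\ge0}\phi_jz^j=\Big(1-\varrho^2\sum_{j\ge1}|b_j|^2z^j\Big)^{-1}.
$$
By (\cite{DGS}, Lemma 12), if $\alpha_j\ge0$, $\sum_{j\ge1}\alpha_j<1$ and $\alpha_j=O(j^{-p})$ with $p>1$, then the coefficients of $(1-\sum\alpha_jz^j)^{-1}$ are $O(j^{-p})$. Thus $\phi_j\le C(1+j)^{2d-2}$. Splitting the sum at $j=t/2$ gives
\begin{equation}\label{conv}
\sum_{j=J}^{t-1}\phi_j\eps_{t-j}^2\le C\eps_t^2\eps_{J+1}^2,\qquad0\le J<t .
\end{equation}

For a sequence $u=(u_k)_{k\ge1}$ in $\X$, possibly random, define
$$
y_k(u):=u_k+\sum_{0<s<k}b_{k-s}\zeta_sQ(y_s(u)),\qquad N_t(u):=\Big(\sum_{k=1}^t\phi_{t-k}|u_k|^2\Big)^{1/2}.
$$
A vector such as $ae$ is identified with the corresponding constant sequence.

\begin{lem}\label{stab}
Let $(\G_k)_{k\ge0}$ be a filtration such that, for $k\ge1$, $\zeta_k$ is $\G_k$-measurable and independent of $\G_{k-1}$. Let $u_k,u_k'$ be square integrable and $\G_{k-1}$-measurable. Then
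$$
\E\big[|y_t(u)-y_t(u')|^2\,\big|\,\G_0\big]\le C\,\E\big[N_t^2(u-u')\,\big|\,\G_0\big].
$$
\end{lem}

\noi{\it Proof.} Call the l.h.s.\ $x_t$. Use $|v+w|^2\le(1+\eta^{-1})|v|^2+(1+\eta)|w|^2$, with $(1+\eta)\lip_Q^2\le\varrho^2$, and the orthogonality of martingale differences. This gives
$$
x_k\le C\,\E\big[|u_k-u_k'|^2\,\big|\,\G_0\big]+\varrho^2\sum_{0<s<k}|b_{k-s}|^2x_s .
$$
Iteration proves the lemma. \hfill$\Box$

\medskip

We record some consequences. Put
$$
U_k:=\sum_{s\le0}b_{k-s}r_s,\qquad\bar U_t:=\langle U_t,e\rangle=\E[X_t|\F_0],\qquad V_t:=\eps_t+N_t(U).
$$
Then $Y_t=y_t(ae+U)$ for $t\ge1$, and $|\bar U_t|\le V_t$. Proposition \ref{burk} gives $\|U_k\|_q\le C\eps_k\|r_0\|_q$ for $q\ge2$. By Minkowski's inequality, \eqref{conv} and Lemma \ref{stab},
\begin{equation}\label{Vq}
\|V_t\|_q\le C\eps_t\|r_0\|_q,\qquad\|Y_t-y_t(ae)\|_2\le C\eps_t .
\end{equation}
The second bound holds for every value of $a$.

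Let $U^*$ be a copy of $U$ independent of all the $\zeta_t$, and put $Y_t^*:=y_t(ae+U^*)$. Then $Y_t^*$ has the law of $Y_0$, is independent of $\F_0$, and
\begin{equation}\label{coup}
\E\big[|Y_t-Y_t^*|^2\,\big|\,\F_0\big]\le CV_t^2 .
\end{equation}

Finally, $r_s$ is the sum of the two martingale differences obtained by conditionally centering $r_s\1(|r_s|\le x)$ and $r_s\1(|r_s|>x)$. Split $U$ accordingly. For all large $x$ this gives $V_t\le V_t'+V_t''$, where, for $q\ge2$ and with $C$ independent of $x$,
\begin{equation}\label{split}
\|V_t'\|_q\le C\eps_t\|r_0\1(|r_0|\le x)\|_q,\qquad\|V_t''\|_q\le C\eps_t\|r_0\1(|r_0|>x)\|_q .
\end{equation}
(The summand $\eps_t$ is absorbed in $V_t'$, as $r_0$ is not identically zero.) Taking $q=4$ in the first bound and $q=2$ in the second shows that $\{V_t^2/\eps_t^2\}$ is uniformly integrable.

\medskip

The next lemma is the main step. Replacing a perturbation by a change of measure is Bismut's idea \cite{Bis}. Balancing an approximation error against smoothing by the noise is the method of Fournier and Printems \cite{FP} and Debussche and Romito \cite{DR}.

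\begin{lem}\label{tilt}
Let $f$ be Lipschitz and $m_t(x):=\E f(y_t(xe))$. There exist $M_0,c_0,C>0$ such that for all integers $M\ge M_0$ and $t\ge3M$ there is a number $k_{t,M}$ with
\begin{equation}\label{tilteq}
|m_t(a+h)-m_t(a)-k_{t,M}h|\le C\big(h^2/\eps_M+\eps_M^{1+d}\big)\qquad\mbox{for all }|h|\le c_0\eps_M .
\end{equation}
\end{lem}

\noi{\it Proof.} Let
$$
\mu:=\E|\sigma_0|>0,\qquad s_M:=\sum_{j=M}^{2M-1}\bar b_j,\qquad\theta:=\frac h{\mu s_M},\qquad I:=(t-2M,t-M]\cap\Z .
$$
Since $s_M/M^d$ has a positive limit, we can choose $c_0$ and $M_0$ so that $|\theta|\le M^{-1/2}$. We will often use $M^{-1/4}\le\eps_M^{1/2}$.

\smallskip

{\it Step 1: perturbed innovations.} Let $\nu$ be the law of $\zeta_0$ and $\psi(z):=(\sgn(z)-\E\,\sgn(\zeta_0))/\E|\zeta_0|$. Then $\psi_*:=\sup|\psi|<\infty$, $\E\psi(\zeta_0)=0$ and $\E\zeta_0\psi(\zeta_0)=1$. Take $M_0\ge\psi_*^2$. We define recursively
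$$
\tilde y_k:=ae+\sum_{0<s<k}b_{k-s}\tilde\zeta_s\tilde\sigma_s,\qquad\tilde\sigma_k:=Q(\tilde y_k),\qquad\theta_k:=\theta\,\sgn(\tilde\sigma_k).
$$
For $s\notin I$ set $\tilde\zeta_s:=\zeta_s$. For $s\in I$ use independent auxiliary randomness: with probability $1-\psi_*|\theta|$ set $\tilde\zeta_s:=\zeta_s$, and otherwise draw $\tilde\zeta_s$ from the law $(1+\sgn(\theta_s)\psi/\psi_*)\nu\le2\nu$.

Let $\G_s$ be generated by $\F_s$ and the auxiliary randomness up to time $s$. For $s\in I$, the conditional law of $\tilde\zeta_s$ given $\G_{s-1}$ is $(1+\theta_s\psi)\nu$, and
$$
\E[\tilde\zeta_s-\zeta_s|\G_{s-1}]=\theta_s,\qquad\E[(\tilde\zeta_s-\zeta_s)^2|\G_{s-1}]\le3\psi_*|\theta| .
$$
We have $\tilde y_k=y_k(ae+D+S)$ with the predictable sequences
$$
D_k:=\theta\sum_{s\in I,\,s<k}b_{k-s}|\tilde\sigma_s|,\qquad S_k:=\sum_{s\in I,\,s<k}b_{k-s}\tilde\sigma_s(\tilde\zeta_s-\zeta_s-\theta_s).
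$$
The terms of $S_k$ are orthogonal. With $A_k:=\max_{0<s<k}\|\tilde\sigma_s\|_2$ we get $\|D_k\|_2\le C\eps_MA_k$ and $\|S_k\|_2\le CM^{-1/4}A_k$. Hence
$$
\|\tilde\sigma_k\|_2\le|Q(ae)|+\lip_Q(B+C\eps_M^{1/2})A_k .
$$
For large $M_0$ it follows that $\sup_kA_k\le C$. Using Lemma \ref{stab}, \eqref{Vq} and $\min I>M$, we obtain
\begin{equation}\label{rough}
\sup_k\|D_k+S_k\|_2\le C\eps_M^{1/2},\qquad\max_{s\in I}\|\tilde\sigma_s-\sigma_s\|_2\le C\eps_M^{1/2}.
\end{equation}

{\it Step 2: the perturbation shifts $a$ by about $h$.} Let $k=t-j$ with $0\le j\le M/2$. Then $k-s\ge M/2$ and $|b_{k-s}|\le CM^{d-1}$ for all $s\in I$. So $\|S_k\|_2\le C|\theta|^{1/2}\eps_M\le C\eps_M^{3/2}$.

Since $y_i(ae)$ is independent of $\sigma_0$, \eqref{Vq} gives $|\cov(|\sigma_0|,|\sigma_i|)|\le C\eps_i$ for $i\ge1$. Therefore
$$
\Big\|\sum_{s\in I}b_{k-s}(|\sigma_s|-\mu)\Big\|_2^2\le CM^{2d-2}M^2\eps_M .
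$$
Together with \eqref{rough}, this yields
$$
\Big\|D_k-\theta\mu\sum_{s\in I}b_{k-s}\Big\|_2\le C|\theta|M^d\eps_M^{1/2}\le C\eps_M^{3/2}.
$$
Next, $\sum_{s\in I}b_{k-s}=\sum_{i=M-j}^{2M-1-j}b_i$ differs from $s_Me$ by at most $C(1+jM^{d-1})$, by \eqref{A}. Altogether,
$$
\|D_{t-j}+S_{t-j}-he\|_2\le C\big(\eps_M^{3/2}+M^{-1/2}+\eps_Mj/M\big),\qquad0\le j\le M/2 .
$$
For $j>M/2$ the same norm is at most $C\eps_M^{1/2}$, by \eqref{rough}. Both $\sum_{j>M/2}\phi_j$ and $\sum_{j\le M/2}\phi_j(j/M)^2$ are $O(\eps_M^2)$. Thus
$$
\E N_t^2(D+S-he)\le C(\eps_M^3+M^{-1})\le C\eps_M^{2+2d},
$$
and Lemma \ref{stab} gives
\begin{equation}\label{step2}
|\E f(\tilde y_t)-m_t(a+h)|\le C\eps_M^{1+d}.
\end{equation}

{\it Step 3: change of measure.} Let $\psi_s:=\psi(\zeta_s)\,\sgn(Q(y_s(ae)))$ and
$$
Z:=\prod_{s\in I}(1+\theta\psi_s),\qquad W:=\sum_{s\in I}\psi_s,\qquad Z_2:=Z-1-\theta W .
$$
By Step 1, $Z$ is the likelihood ratio of $(\tilde\zeta_s)_{0<s<t}$ with respect to $(\zeta_s)_{0<s<t}$. Hence
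\begin{equation}\label{step3}
\E f(\tilde y_t)=m_t(a)+\theta\,\E[f(y_t(ae))W]+\E[f(y_t(ae))Z_2].
\end{equation}
The $\psi_s$ are martingale differences with constant conditional variance $v:=\E\psi^2(\zeta_0)$. So $\E Z=1$, $\E Z^2=(1+v\theta^2)^M$, $\E ZW=\theta vM$ and $\E W^2=vM$. Since $M\theta^2\le1$,
$$
\E Z_2^2=(1+v\theta^2)^M-1-vM\theta^2\le C(M\theta^2)^2\le C(h/\eps_M)^4 .
$$
Let $\hat y$ be $y_M(ae)$ computed from $\zeta_{t-M+1},\zeta_{t-M+2},\dots$ in place of $\zeta_1,\zeta_2,\dots$. By \eqref{Vq} and stationarity, both $\hat y$ and $y_t(ae)$ are within $C\eps_M$ of $Y_t$ in $L^2$. The variable $Z_2$ is centered and independent of $\hat y$. Thus
$$
|\E[f(y_t(ae))Z_2]|=\big|\E[(f(y_t(ae))-f(\hat y))Z_2]\big|\le Ch^2/\eps_M .
$$
Now \eqref{step2} and \eqref{step3} give \eqref{tilteq} with $k_{t,M}:=\E[f(y_t(ae))W]/(\mu s_M)$, which does not depend on $h$. \hfill$\Box$

\bigskip

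\noi{\it Proof of Theorem \ref{resp}.} {\it Step 1: differentiability for Lipschitz $f$.} Put $\Delta_t(h):=(m_t(a+h)-m_t(a))/h$. For $\eta>0$ let $M(\eta)$ be the least integer $M\ge1$ with $\eps_M^{1+d/2}\le\eta$. There is $\eta_0>0$ such that $M(\eta)\ge M_0$ and $2\eta\le c_0\eps_{M(\eta)}$ for $\eta\le\eta_0$. For such $\eta$ and $t\ge3M(\eta)$, Lemma \ref{tilt} gives
$$
|\Delta_t(h)-\Delta_t(h')|\le C\eps_{M(\eta)}^{d/2}\le C\eta^{d/3},\qquad|h|,|h'|\in[\eta,2\eta].
$$
The function $M(\cdot)$ is nonincreasing. Summing over $\eta=2^i|h|\le|h'|$, $i\ge0$, we get
\begin{equation}\label{chain}
|\Delta_t(h)-\Delta_t(h')|\le C|h'|^{d/3}\qquad\mbox{if }0<|h|\le|h'|\le\eta_0,\quad t\ge3M(|h|).
\end{equation}
By \eqref{Vq}, $m_t\to m_f$ pointwise. Letting $t\to\infty$ in \eqref{chain} shows that the difference quotients of $m_f$ satisfy the Cauchy criterion. So $\kappa:=m_f'(a)$ exists.

For fixed $x\ne0$ we have $M(|x|\eps_t)=o(t)$. We may therefore take $h=x\eps_t$ in \eqref{chain}, let $t\to\infty$, and then let $h'\to0$. This gives
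\begin{equation}\label{local}
\big(m_t(a+x\eps_t)-m_t(a)\big)/\eps_t\to\kappa x .
\end{equation}
By Lemma \ref{stab}, the functions of $x$ on the left have a common Lipschitz constant. Hence they are bounded by $C|x|$, and the convergence is locally uniform.

\smallskip

{\it Step 2: relation \eqref{lin} for Lipschitz $f$.} For fixed $j$, \eqref{A} implies
$$
\E|U_{t-j}-\bar U_te|^2=\E r_0^2\sum_{i\ge t}|b_{i-j}-\bar b_ie|^2=o(\eps_t^2).
$$
For all $j<t$ the l.h.s.\ is at most $C\eps_{t-j}^2$. By \eqref{conv} with large $J$, we get $\E N_t^2(U-\bar U_te)=o(\eps_t^2)$. Lemma \ref{stab} then gives
$$
\big\|\E[f(Y_t)|\F_0]-m_t(a+\bar U_t)\big\|_2=o(\eps_t).
$$
Since $\bar U_t^2/\eps_t^2$ is uniformly integrable, \eqref{local} gives $\|m_t(a+\bar U_t)-m_t(a)-\kappa\bar U_t\|_2=o(\eps_t)$. Taking expectations, we also find $\E f(Y_0)-m_t(a)=o(\eps_t)$. This proves \eqref{lin} with $m_f'(a)$ in place of $\kappa_f$.

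\smallskip

{\it Step 3: general $f$.} As $\cL_1\subset\cL_2$, it remains to treat $\delta>1$. For $R\ge1$ put
$$
g_R:=f-f_R,\qquad w_R(y):=|y|^{\delta-1}\1(|y|\ge R),\qquad\omega_R:=\|w_R(Y_0)\|_2 .
$$
Under the assumptions of (i), $\omega_R\to0$, by Proposition \ref{burk}. Since $g_R$ vanishes on $\{|y|\le R\}$,
\begin{equation}\label{gR}
|g_R(y)-g_R(y')|\le C\big(w_R(y)+w_R(y')\big)|y-y'|,
\end{equation}
with $C$ independent of $R$.

For $R'>R$, the function $f_{R'}-f_R=g_R\circ\pi_{R'}$ satisfies \eqref{gR} with the weight $w_R\circ\pi_{R'}\le w_R$, which is bounded and upper semicontinuous. Insert $Y_0^{a+h}$ and $Y_0$, apply the Cauchy--Schwarz inequality and Proposition \ref{exist}, and let $h\to0$. We get $|m'_{f_{R'}}(a)-m'_{f_R}(a)|\le C\omega_R$. Thus $\kappa_f$ exists and
\begin{equation}\label{kR}
|\kappa_f-m'_{f_R}(a)|\le C\omega_R .
\end{equation}
If $\delta\le2$, then $w_R^2(y)\le|y|^2$ and $Y_0^{a+h}\to Y_0$ in $L^2$, so the same argument applies to $g_R$ itself. It gives
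$$
\limsup_{h\to0}\Big|\frac{m_f(a+h)-m_f(a)}h-m'_{f_R}(a)\Big|\le C\omega_R .
$$
This completes the proof of (i).

If $\E|r_0|^{2\delta}<\infty$, then \eqref{gR}, \eqref{coup}, the conditional Cauchy--Schwarz inequality and H\"older's inequality give
$$
\big\|\E[g_R(Y_t)-g_R(Y_t^*)|\F_0]\big\|_2\le C\|V_t\|_{2\delta}\,\|w_R(Y_0)\|_{2\delta/(\delta-1)} .
$$
Here $\|V_t\|_{2\delta}\le C\eps_t$, and the last factor tends to zero as $R\to\infty$ because $\E|Y_0|^{2\delta}<\infty$. Combining this with \eqref{kR} and Step 2 for $f_R$ proves (ii). \hfill$\Box$

\bigskip

\noi{\it Proof of Proposition \ref{nonzero}.} (i) Here $a\ne0$, and $Y_0^{\lambda a}=\lambda Y_0^a$ by uniqueness. Differentiate $\E|Q(Y_0^{\lambda a})|^\delta=\lambda^\delta\E|\sigma_0|^\delta$ at $\lambda=1$.

\smallskip

\noi(ii) We propagate convexity by induction, as in Pag\`es \cite{Pag}. Let $f=Q^\delta$ and $\Phi_t(u):=\E f(y_t(u))$ for nonrandom $u$. We claim that
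\begin{equation}\label{cvx}
\Phi_t\Big(\frac{u+u'}2\Big)\le\E f\Big(\frac{y_t(u)+y_t(u')}2\Big).
\end{equation}
This is clear for $t=1$. Assume it for $t-1$. Then the continuous function $\Phi_{t-1}$ is convex. Put $u^+:=(u_{k+1})_{k\ge1}$, $b:=(b_k)_{k\ge1}$ and $\Psi(v,s):=\E\Phi_{t-1}(v+s\zeta_1b)$, so that $\Phi_t(u)=\Psi(u^+,Q(u_1))$. The function $\Psi(v,\cdot)$ is convex and, by Jensen's inequality, minimal at $0$. It is therefore nondecreasing on $[0,\infty)$. By convexity of $Q$,
$$
\Phi_t\Big(\frac{u+u'}2\Big)\le\E\Phi_{t-1}\Big(\frac{v+v'}2\Big),\qquad v:=u^++Q(u_1)\zeta_1b,\quad v':=(u')^++Q(u_1')\zeta_1b .
$$
The induction hypothesis, applied conditionally on $\zeta_1$, gives \eqref{cvx}.

Take $u=xe$, $u'=x'e$ with $x\ne x'$, and let $t\to\infty$. By \eqref{Vq} and stationarity,
$$
m_f\Big(\frac{x+x'}2\Big)\le\E f\Big(\frac{Y_0^x+Y_0^{x'}}2\Big)<\frac{m_f(x)+m_f(x')}2 .
$$
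The last inequality is strict because $\E Y_0^x\ne\E Y_0^{x'}$. So $m_f'$ is strictly increasing. In the symmetric case $Y_0^{-x}$ has the law of $-Y_0^x$. Then $m_f$ is even and $m_f'(0)=0$. \hfill$\Box$

\bigskip

For the remaining proofs we need a maximal inequality for variables of infinite variance. Put
$$
K_n(\xi):=\inf\big\{n\|\xi'\|_1+\sqrt n\,\|\xi''\|_2:\ \xi=\xi'+\xi''\big\}.
$$
This is a norm. It is monotone in $n$ and in $|\xi|$, is not increased by conditional expectations, and depends only on the law of $\xi$. Truncation at the level $n^{1/p}\|\xi\|_p$ shows that
\begin{equation}\label{Kp}
K_n(\xi)\le2n^{1/p}\|\xi\|_p,\qquad1\le p\le2 .
\end{equation}
Below, $n$ is a power of 2 and $\sum_\ell$ runs over $\ell=1,2,4,\dots,n/2$. The next lemma is the dyadic argument of Peligrad and Utev \cite{PU}, carried out in the norms $K_n$.

\begin{lem}\label{maxin}
Let $\{\xi_t\}$ be an integrable causal Bernoulli shift of $\{\zeta_t\}$. Then
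$$
\E\max_{k\le n}\Big|\sum_{t=1}^k\xi_t\Big|\le2K_n(\xi_0)+5\sum_\ell\ell\,K_{n/\ell}\big(\E[\xi_\ell|\F_0]\big).
$$
\end{lem}

\noi{\it Proof.} If $z_1,\dots,z_m$ are identically distributed and adapted to a filtration $(\G_i)$, then
\begin{equation}\label{doob}
\E\max_{i\le m}|z_i|\le K_m(z_1),\qquad\E\max_{k\le m}\Big|\sum_{i=1}^k(z_i-\E[z_i|\G_{i-1}])\Big|\le2K_m(z_1).
\end{equation}
Indeed, split each $z_i$ into two functions of $z_i$ as in the definition of $K_m$. Use the triangle inequality for the $L^1$ parts. For the $L^2$ parts use the sum of squares in the first bound and Doob's inequality in the second.

For $\ell=1,2,4,\dots$ define
$$
\G_i^\ell:=\F_{\ell(i-1)+1},\qquad\eta_i^\ell:=\sum_{\ell(i-1)<t\le\ell i}\E[\xi_t|\G_{i-1}^\ell],\qquad\xi_i^1:=\xi_i,\qquad\xi_i^{2\ell}:=\eta_{2i-1}^\ell+\eta_{2i}^\ell .
$$
Since $\G_i^{2\ell}=\G_{2i-1}^\ell$, the variable $\xi_i^\ell$ is $\G_i^\ell$-measurable and $\E[\xi_i^\ell|\G_{i-1}^\ell]=\eta_i^\ell$. All lags in $\eta_i^\ell$ are at least $\ell$. Thus
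$$
K_{n/\ell}(\eta_1^\ell)\le a_\ell:=\ell\,K_{n/\ell}(\E[\xi_\ell|\F_0]),\qquad K_{n/(2\ell)}(\xi_1^{2\ell})\le2a_\ell .
$$
Let ${\cal M}_\ell:=\E\max_{k\le n/\ell}|\sum_{i=1}^k\xi_i^\ell|$. Write $\xi_i^\ell=(\xi_i^\ell-\eta_i^\ell)+\eta_i^\ell$ and group the $\eta_i^\ell$ in pairs, leaving at most one unpaired. By \eqref{doob},
$$
{\cal M}_\ell\le2K_{n/\ell}(\xi_1^\ell)+a_\ell+{\cal M}_{2\ell}\quad(\ell\le n/2),\qquad{\cal M}_n\le K_1(\xi_1^n).
$$
Adding these inequalities proves the lemma. \hfill$\Box$

\medskip

We use Lemma \ref{maxin} with two estimates. The first is
\begin{equation}\label{sum1}
\sum_\ell\ell\,(n/\ell)^{1/2}\eps_\ell=\sqrt n\sum_\ell\ell^d\le Cn^H .
\end{equation}
For the second, let $2H\le p\le2$. The number $\iota(q):=1-p/q-p(1-H)$ increases with $q$, and $\iota(p/H)=(1-p)(1-H)<0$. Fix $q_2\in(p/H,2p]$ with $\iota(q_2)<0$. For $2\le q\le q_2$ we have $1\le q/p\le2$ and
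$$
\sum_\ell\ell\,(n/\ell)^{p/q}\eps_\ell^p=n^{p/q}\sum_\ell\ell^{\iota(q)}\le Cn^{p/q}.
$$
Hence, by \eqref{split} and \eqref{Kp}, for any $q_1\in[2,q_2]$ and all large $x$,
\begin{equation}\label{sum2}
\sum_\ell\ell\,K_{n/\ell}(V_\ell^p)\le C\big(n\E[|r_0|^{q_1};|r_0|>x]\big)^{p/q_1}+C\big(n\E[|r_0|^{q_2};|r_0|\le x]\big)^{p/q_2}.
\end{equation}

\bigskip

\noi{\it Proof of Theorem \ref{red}.} It is enough to prove \eqref{redeq} along powers of 2. Let $\xi_t:=F_t-\E F_0-\kappa_fX_t$. Note that $\E[F_t|\F_0]=\E[f(Y_t)|\F_0]$ for $t\ge1$.

\smallskip

{\it Case (a).} We have $K_n(\xi_0)\le C\sqrt n$, and $\|\E[\xi_\ell|\F_0]\|_2=o(\eps_\ell)$ by \eqref{lin}. So \eqref{redeq} follows from Lemma \ref{maxin} and \eqref{sum1}.

For the covariance we use the projections $P_s:=\E[\,\cdot\,|\F_s]-\E[\,\cdot\,|\F_{s-1}]$ and the coupling of Wu \cite{Wu}. Let $Y_t^\circ$ be $Y_t$ with $\zeta_0$ replaced by an independent copy $\zeta_0^\circ$. This changes $U_k$ by $b_k(\zeta_0^\circ-\zeta_0)\sigma_0$. Since $\sum_{k=1}^t\phi_{t-k}|b_k|^2=\phi_t/\varrho^2$, Lemma \ref{stab} gives
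$$
\E\big[|Y_t-Y_t^\circ|^2\,\big|\,\F_0,\zeta_0^\circ\big]\le Ct^{2d-2}(\zeta_0^\circ-\zeta_0)^2\sigma_0^2 .
$$
For $t\ge1$ we have $P_0F_t=\E[f(Y_t)-f(Y_t^\circ)|\F_0]$. The conditional Cauchy--Schwarz inequality and H\"older's inequality now yield
$$
\|P_0F_t\|_2\le Ct^{d-1}\|r_0\|_{2\delta}\,(1+\|Y_0\|_{2\delta})^{\delta-1}\le Ct^{d-1}.
$$
Also $\|P_0F_0\|_2<\infty$. Fix $\eta>0$ and put $k:=\lceil\eta t\rceil$. Then
$$
\cov(F_0,F_t)=\sum_{j=0}^{k-1}\E[(P_{-j}F_0)(P_{-j}F_t)]+\cov\big(\E[F_0|\F_{-k}],\E[F_t|\F_{-k}]\big).
$$
For large $t$ the sum is at most $Ck^dt^{d-1}\le C\eta^dt^{2d-1}$ in absolute value. By \eqref{lin} and stationarity, the last term equals
$$
\kappa_f^2\,\E r_0^2\sum_{j\ge k}\bar b_j\bar b_{t+j}+o(t^{2d-1})=t^{2d-1}\Big(\kappa_f^2\beta^2\,\E r_0^2\int_\eta^\infty x^{d-1}(1+x)^{d-1}{\rm d}x+o(1)\Big).
$$
As $\eta\to0$ the integral tends to ${\rm B}(d,1-2d)$. This proves the covariance statement.

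\smallskip

{\it Case (b).} Since $\E r_0^2<\infty$, condition \eqref{tail} holds for $\delta=2H$. Increasing $\delta$ if necessary, we may assume $2H\le\delta\le2$. Put $\alpha:=\delta/H\ge2$.

Truncate $F_0$ at the level $n^H$. As $1<1/H<2$, the tail condition on $F_0$ gives
$$
K_n(F_0)\le n\E[|F_0|;|F_0|>n^H]+\big(n\E[F_0^2;|F_0|\le n^H]\big)^{1/2}=o(n^H).
$$
Hence $K_n(\xi_0)=o(n^H)$.

Let $R\ge2$. For any $y,y'$, either $|y'|\ge|y|/2$ or $|y-y'|\ge|y|/2$. So \eqref{gR} implies
$$
|g_R(y)-g_R(y')|\le Cw_{R/2}(y')\,|y-y'|+C|y-y'|^\delta .
$$
Take $y=Y_\ell$ and $y'=Y_\ell^*$. Since $Y_\ell^*$ is independent of $\F_0$ and $\delta\le2$, \eqref{coup} gives
$$
\big|\E[g_R(Y_\ell)|\F_0]-\E g_R(Y_0)\big|\le C\omega_{R/2}V_\ell+CV_\ell^\delta .
$$
Combining this with \eqref{lin} for $f_R$ and with \eqref{kR}, we obtain r.v.'s $A_\ell\ge0$ such that
$$
|\E[\xi_\ell|\F_0]|\le A_\ell+CV_\ell^\delta,\qquad\limsup_{\ell\to\infty}\|A_\ell\|_2/\eps_\ell\le C\omega_{R/2}.
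$$

Apply \eqref{sum2} with $p=\delta$, $q_1=2$ and $x=n^{1/\alpha}$. Since $q_2>\alpha$, \eqref{tail} gives $n\E[|r_0|^{q_2};|r_0|\le x]=o(x^{q_2})$. Moreover $n\E[r_0^2;|r_0|>x]=o(x^2)$, by \eqref{tail} if $\alpha>2$ and by $\E r_0^2<\infty$ if $\alpha=2$. So the l.h.s.\ of \eqref{sum2} is $o(x^\delta)=o(n^H)$. Lemma \ref{maxin} and \eqref{sum1} now give
$$
\limsup_{n\to\infty}n^{-H}\,\E\max_{k\le n}\Big|\sum_{t=1}^k\xi_t\Big|\le C\omega_{R/2}.
$$
It remains to let $R\to\infty$. \hfill$\Box$

\bigskip

\noi{\it Proof of Proposition \ref{maxima}.} {\it Step 1: a moment of order above 2.} Choose $c>0$ with $\P(|\sigma_0|\ge c)>0$. Let $\tau_1<\tau_2<\cdots$ be the times $t\ge1$ at which $|\sigma_t|\ge c$. By the ergodic theorem, $\tau_k/k$ converges a.s.\ to a finite constant. Since $\sigma_t$ is predictable, the $\zeta_{\tau_i}$ are i.i.d.\ copies of $\zeta_0$. The hypothesis gives $k^{-1/\alpha}\max_{i\le k}|\zeta_{\tau_i}|\to0$ in probability, so $k\P(|\zeta_0|>k^{1/\alpha})\to0$. Thus $\|\zeta_0\|_q<\infty$ for $q<\alpha$.

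As $q\downarrow2$, the l.h.s.\ of \eqref{mom} tends to $\lip_QB<1$. By Proposition \ref{exist}, $\E|r_0|^{q_0}<\infty$ for some $q_0\in(2,\alpha)$.

\smallskip

{\it Step 2: counting large returns.} Fix $q_1\in(2,q_0)$, and take $q_2\in(2/H,4]$ as in \eqref{sum2} with $p=2$. Put
$$
\Lambda(x):=\E\min\big(|r_0/x|^{q_1},|r_0/x|^{q_2}\big),\qquad T(x):=x^\alpha\P(|r_0|>x),\qquad\hat T(x):=x^\alpha\Lambda(x).
$$
We show that
\begin{equation}\label{self}
T(x)=o\big(1+\hat T(x)\big),\qquad x\to\infty .
\end{equation}
Let $\chi(z):=\min(1,(2|z|-1)_+)$, $G_t:=\chi^2(r_t/x)$ and $p_x:=\E G_0$. Then
$$
\P(|r_0|>x)\le p_x\le C\Lambda(x),\qquad K_n(G_0-p_x)\le(np_x)^{1/2}.
$$
Compare $r_t$ with $r_t^*:=\zeta_tQ(Y_t^*)$, which has the same law and is independent of $\F_0$. As $\chi$ is Lipschitz,
$$
|G_t-\chi^2(r_t^*/x)|\le C\chi(r_t^*/x)\,|r_t-r_t^*|/x+C|r_t-r_t^*|^2/x^2 .
$$
By \eqref{coup},
$$
|\E[G_t|\F_0]-p_x|\le Cp_x^{1/2}V_t/x+CV_t^2/x^2 .
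$$
Lemma \ref{maxin}, \eqref{sum1} and \eqref{sum2} therefore give, for large $x$,
\begin{equation}\label{count}
\E\Big|\sum_{t=1}^nG_t-np_x\Big|\le C(np_x)^{1/2}(1+n^d/x)+C(n\Lambda(x))^{2/q_1}+C(n\Lambda(x))^{2/q_2}.
\end{equation}

Fix $A\ge1$ and let $n$ be the power of 2 in $[Ax^\alpha,2Ax^\alpha)$. Since $\alpha d\le2d/H<1$, we have $n^d\le x$ for large $x$. By hypothesis, for large $x$ the event $\{\max_{t\le n}|r_t|\le x/2\}$ has probability at least $1/2$. On this event $\sum_{t=1}^nG_t=0$, so the l.h.s.\ of \eqref{count} is at least $np_x/2$. Also $1/2\le2/q_2\le2/q_1<1$. Hence, for $x\ge x(A)$,
$$
A\,T(x)\le np_x\le C(1+n\Lambda(x))^{2/q_1}\le CA^{2/q_1}(1+\hat T(x)),
$$
with $C$ independent of $A$. As $A$ is arbitrary, this proves \eqref{self}.

\smallskip

{\it Step 3: conclusion.} Writing $\Lambda$ as an integral of the tail of $|r_0|$, we get
\begin{equation}\label{That}
\hat T(x)\le q_2\int_0^\infty\min(\lambda^{q_1-\alpha},\lambda^{q_2-\alpha})\,T(\lambda x)\,\frac{{\rm d}\lambda}\lambda .
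\end{equation}
Let $s:=\alpha-q_0>0$. By Markov's inequality, $T(x)\le Cx^s$ for all $x>0$. So for every $R>0$,
$$
T_R:=\sup_{x>0}\frac{T(x)}{1+(x/R)^s}<\infty .
$$
We have $q_1-\alpha+s<0<q_2-\alpha$. Thus \eqref{That} gives $\hat T(x)\le C_1T_R(1+(x/R)^s)$, with $C_1\ge1$ independent of $R$.

By \eqref{self}, there is $x_1$ such that $T(x)\le(1+\hat T(x))/(2C_1)$ for $x\ge x_1$. For $x<x_1$ we have $T(x)\le x_1^\alpha$. Therefore $T_R\le x_1^\alpha+1+T_R/2$, and $T_R$ is bounded uniformly in $R$. Letting $R\to\infty$ shows that $T$ is bounded. Then $\hat T$ is bounded by \eqref{That}, and \eqref{self} gives $T(x)\to0$. \hfill$\Box$

\bigskip

\noi{\it Proof of Theorem \ref{main}.} Take $F(z,y)=|zQ(y)|^\delta$. In both parts $\E|\zeta_0|^\delta<\infty$, because $\E|r_0|^\delta=\E|\zeta_0|^\delta\,\E|\sigma_0|^\delta$ is finite and $\E|\sigma_0|^\delta>0$. Hence $f\in\cL_\delta$. Part (i) follows from case (a) of Theorem \ref{red} and \eqref{Xlim}.

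In part (ii), both tail conditions of case (b) reduce to \eqref{tail}. So \eqref{tail} implies \eqref{fclt}. If $\delta\le2H=1+2d$, then \eqref{tail} follows from $\E r_0^2<\infty$.

Finally, let $2H<\delta\le2$, and suppose that the l.h.s.\ of \eqref{fclt} converges in $D[0,1]$ to a continuous process. Then its largest jump tends to zero in probability, and so does $n^{-H/\delta}\max_{t\le n}|r_t|$. Proposition \ref{maxima} with $\alpha=\delta/H$ gives \eqref{tail}. \hfill$\Box$

\end{document}
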